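\documentclass[aps,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\sf E}}
\newcommand{\re}{{\rm Re}\,}
\newcommand{\im}{{\rm Im}\,}

\begin{document}

\title{Exponentially Small Biases for R\'enyi Entropies of Integer Order}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We ask how small the bias of an estimate of the R\'enyi entropy of fixed integer order $q\geq2$ can be, when $N\geq q$ independent points fall into $M$ boxes. Let $R=N/M^{1-1/q}\geq1$, which allows almost all boxes to be empty. We give an explicit estimator, without free parameters, whose bias is $O(e^{-cR})$ and whose r.m.s.\ error is $O(R^{-1/2})$ for every distribution. For $M\to\infty$ and $R/\ln^2M\to\infty$ we then find the best exponent among all estimators. It is $A_q=4[2\sin\frac{\pi}{4q-2}]^{2-1/q}$. A worst-case bias $e^{-AR}$ is compatible with an r.m.s.\ error $O(R^{-1/2})$ if $A<A_q$. If $A>A_q$, the smallest worst-case r.m.s.\ error is $\exp[(A^2/A_q-A+o(1))R]$. For $q=2$ the borderline bias is $e^{-4N/\sqrt M}$.
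\end{abstract}

\maketitle

An entropy computed from a finite sample has a systematic error as well as a statistical one. When many such estimates are averaged, e.g.\ over realizations of disorder, only the systematic error survives. For the Shannon entropy, Grassberger \cite{grass03} found an estimator to whose bias a box with $z$ expected points contributes only $\sim e^{-2z}$. He observed that further reductions are paid for with large fluctuations, and he left open the extension to R\'enyi entropies of order $q\neq1$. There the bias has two sources: one must estimate $\sum_ip_i^q$, and one must take its logarithm. The corrections in \cite{grass88,grass03,schuermann} concern the first source. For integer $q$ this source is removed completely by counting coincidences, which gives optimal sample sizes \cite{acharya} (see \cite{adibi,skorski} for refinements, and \cite{wang} for non-integer $q$). But the logarithm still causes a bias, and jackknife or bootstrap corrections of fixed order reduce such biases only by powers of the sample size \cite{jiao}. Exponentially small biases are possible for analytic functions of a single probability \cite{nacu}. We know of no such result for undersampled R\'enyi entropies, and of none on the best exponent. In this letter we first carry the construction of \cite{grass03} over to integer $q\geq2$, logarithm included. We then determine, for many boxes, the exponent at which the statistical errors of every estimator must explode, and how fast they do so.

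Let $N\geq q$ points be thrown independently into $M$ boxes with weights $p_i$, and let $n_i$ be the number in box $i$. We want to estimate
\begin{equation}
 H(q)=\frac{\ln S}{1-q},\qquad S=\sum_{i=1}^Mp_i^q ,
\end{equation}
for a fixed integer $q\geq2$. All results refer to the exact multinomial distribution. We write $(n)_q=n(n-1)\cdots(n-q+1)$, so that the number of ordered $q$-fold coincidences is $C=\sum_i(n_i)_q$, with $\E[C]=(N)_qS$. The quality of the sampling is measured by
\begin{equation}
 r=NS^{1/q}\;\geq\;R=N/M^{1-1/q}.
\end{equation}
The letters $c$ and $K$ denote positive constants which depend only on $q$ and may change from line to line.

Our starting point is the identity
\begin{equation}
 \int_0^{s_1}\frac{ds}{s}(1-e^{-sx})-\ln s_1-\gamma=\ln x+E_1(s_1x),
 \label{log}
\end{equation}
where $\gamma$ is Euler's constant and $E_1(x)=\int_x^\infty e^{-t}dt/t$. Taking $s_1=2$ and replacing $e^{-sx}$ by its unbiased Poisson estimate $(1-s)^n$, one obtains on the left the number $G_{n+1}$ of \cite{grass03}. We need instead an estimate of $e^{-sz^q}$. If $n$ is Poisson distributed with mean $z$, then
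\begin{equation}
 \E[h_n(s)]=e^{-sz^q},\quad h_n(s)=\sum_{j\geq0}\frac{(-s)^j}{j!}(n)_{qj}.
 \label{h}
\end{equation}
These are the polynomials of Gould and Hopper \cite{gould}. They satisfy $h_{n+1}=h_n-a_nh_{n-q+1}$, where
\begin{equation}
 a_n=qs\,(n)_{q-1},\qquad \sum_{j<n}a_j=s\,(n)_q .
\end{equation}
(Terms with negative index never occur, since $a_n=0$ for $n<q-1$.) To avoid their oscillations at large $n$, we stop the recursion when it reaches zero. For $s\geq0$ we put $g_0(s)=1$ and
\begin{equation}
 g_{n+1}(s)=\max\{0,\;g_n(s)-a_n\,g_{n-q+1}(s)\}.
 \label{g}
\end{equation}
The estimator we propose is
\begin{equation}
 \hat H_g=\frac1{q-1}\int_0^1\frac{ds}{s}\Big[\prod_ig_{n_i}(s)-g_N(s)\Big].
 \label{Hg}
\end{equation}
Boxes with $n_i<q$ contribute a factor 1, so $M$ need not be known.

Its analysis rests on three estimates. First, $g_n$ does not increase with $n$, whence $g_{n+1}\leq g_ne^{-a_n}$ and
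\begin{equation}
 0\leq g_n(s)\leq e^{-s(n)_q}.
 \label{F1}
\end{equation}
Secondly, for complex $s$ with $|s|n^{q-1}\leq1/4q^2$,
\begin{equation}
 |\ln h_n(s)+s(n)_q|\leq K|s|^2n^{q-1}(n)_q .
 \label{F2}
\end{equation}
Indeed, the ratios $u_j=h_{j+1}/h_j$ obey $u_j=1-a_j/(u_{j-1}\cdots u_{j-q+1})$, and $|a_j|\leq1/4q$ is nondecreasing for $j<n$. Induction gives $|u_j-1|\leq2|a_j|$. Hence $\ln u_j=-a_j+O(|a_j|^2)$, and we sum over $j$. The same induction shows that $g_n=h_n>0$ for positive $s$ in this range.

Thirdly, we need an inequality of Janson's type \cite{janson}. For $r\geq1$ and $s_0=r^{1-q}$,
\begin{equation}
 \E[e^{-s_0C}]\leq2e^{-cr}.
 \label{F3}
\end{equation}
Since $C$ grows when points are added, we lose at most a factor 2 if we replace $N$ by a Poisson number with mean $N/2$. The boxes are then independent, with means $z=Np_i/2\leq r$, and it suffices to show $\E[e^{-s_0(n)_q}]\leq e^{-cs_0z^q}$. For $z\leq8q$ this follows from $P(n=q)\geq cz^q$. For $z>8q$ put $u=s_0(z/4)^q\leq z/16$. We have $s_0(n)_q\geq u$ unless $n<z/2$, which has probability at most $e^{-z/8}$. The expectation is thus at most $e^{-u}[1+(e^u-1)e^{-z/8}]\leq e^{-u/2}$.

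We now compute the bias, assuming $r\geq1$. Let $\mu_t(s)=\E[\prod_ig_{n_i}(s)]$ for a sample of $t$ points. Since $g_N(s)=0$ for $s\geq1$, Frullani's integral gives $\ln S=\int_0^\infty[g_N(s)-g_N(sS)]ds/s$. Therefore
\begin{multline}
 (q-1)(\E[\hat H_g]-H(q))\\
 =\int_0^\infty\frac{ds}{s}\big[\mu_N(s)1_{s\leq1}-g_N(sS)\big].
 \label{biasint}
\end{multline}
By Eqs.(\ref{F1}) and (\ref{F3}), the range $s>s_0$ contributes at most $2(q-1)e^{-cr}\ln r+E_1(cr)$ in absolute value.

For $s\leq s_0$ the two terms nearly cancel. Write Eq.(\ref{g}) as $g_{n+1}=g_n-a_ng_{n-q+1}+e_n$. Then $0\leq e_n\leq a_ng_{n-q+1}$, and $e_n=0$ unless $s(n+1)^{q-1}>1/4q^2$. With Eq.(\ref{F1}) this gives
\begin{equation}
 0\leq e_n\leq Ka_n\exp(-cs^{-1/(q-1)}).
 \label{en}
\end{equation}
Inside an expectation over $t$ points, a factor $(n_i)_{q-1}$ together with the shift $n_i\to n_i-q+1$ amounts to a factor $(t)_{q-1}p_i^{q-1}$ together with the shift $t\to t-q+1$. Adding one point to the sample, we find therefore
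\begin{equation}
 \mu_{t+1}=\mu_t-Sa_t\,\mu_{t-q+1}+\omega_t .
 \label{mu}
\end{equation}
Here $0\leq\omega_t\leq\E[e_n]$, where $n$ is the previous content of the box hit by the new point. Apart from $\omega_t$ and the truncation, this is the recursion for $\tilde g_t=g_t(sS)$.

The ratio $\mu_t/\tilde g_t$ does not decrease as long as $\tilde g_t>0$. For if this holds up to $t$ and $\tilde g_{t+1}>0$, then $\mu_{t-q+1}\leq(\mu_t/\tilde g_t)\tilde g_{t-q+1}$, and Eq.(\ref{mu}) gives $\mu_{t+1}\geq(\mu_t/\tilde g_t)\tilde g_{t+1}$. Once $\tilde g_t$ vanishes it stays zero. Hence $d_t=\mu_t-\tilde g_t\geq0$ for all $t$, and subtracting the two recursions gives $d_{t+1}\leq d_t+\omega_t$. Using Eq.(\ref{en}) and $\sum_i\sum_{n<n_i}a_n=sC$, we arrive at
\begin{equation}
 0\leq d_N\leq Ksr^q\exp(-cs^{-1/(q-1)}).
\end{equation}
The range $s\leq s_0$ thus contributes at most $Kre^{-cr}$ to Eq.(\ref{biasint}).

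To control the fluctuations we compare $\hat H_g$ with the logarithm of $C$. If $C>0$, then $\max_in_i\leq KC^{1/q}$, and
\begin{equation}
 0\leq e^{-sC}-\prod_ig_{n_i}(s)\leq Ks^2C^{2-1/q}e^{-sC}.
\end{equation}
This follows from Eq.(\ref{F2}) when the latter applies to all boxes. Otherwise $s^2C^{2-1/q}\geq c$, and it follows from Eq.(\ref{F1}). We integrate it with Eq.(\ref{log}), and do the same for a single box holding $N$ points. The result, valid also for $C=0$, is
\begin{equation}
 (q-1)(H(q)-\hat H_g)=\ln\frac{C+1}{\E[C]}+O((C+1)^{-1/q}).
\end{equation}
By Eq.(\ref{F3}), the event $C<cr^q$ has probability at most $2e^{-cr}$ if $c$ is small enough. On it the error is at most $K(1+\ln r)$, and outside it at most $K|C/\E[C]-1|+K/r$. Finally, counting pairs of coincidences with $j\geq1$ common points gives ${\rm Var}\,C\leq K\sum_{j=1}^q\sum_i(Np_i)^{2q-j}\leq Kr^{2q-1}$.

This proves our first result. {\it For integer $q\geq2$, for $N\geq q$, and for every distribution with $r\geq1$,}
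\begin{equation}
 \begin{split}
 |\E[\hat H_g]-H(q)|&\leq Ke^{-cr},\\
 \E[(\hat H_g-H(q))^2]&\leq K/r .
 \end{split}
 \label{first}
\end{equation}
No box has to be well sampled. If $N/M$ is fixed, the bias of the Shannon estimator of \cite{grass03} can remain finite as $N\to\infty$, while that of $\hat H_g$ decays at least exponentially in $N^{1/q}$.

How far can the exponent be pushed? We now admit all estimators, including randomized ones and those which use $M$. Among those whose absolute bias is at most $e^{-AR}$ for every distribution on $M$ boxes, let $\sigma(A)$ be the infimum of the worst-case r.m.s.\ error. From here on $A>0$ is fixed, and
\begin{equation}
 M\to\infty,\qquad R/\ln^2M\to\infty .
 \label{limit}
\end{equation}
Consequently $\ln^2N\ll R\ll N$ and $M\leq N^2$. We put
\begin{equation}
 \beta=\frac{\pi}{4q-2},\quad \kappa=(2\sin\beta)^{2-1/q},\quad A_q=4\kappa .
\end{equation}

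We begin with a lower bound on $\sigma(A)$. As in \cite{polyanskiy}, we use that the expectation of a bounded estimator cannot grow quickly at complex parameters. We compare this growth with a complex zero of $S$. Consider the weights $p_1=w_1^2$, $p_2=w_2^2$, and $p_i=w_3^2/(M-2)$ for $i\geq3$, with $w$ on the unit sphere. Let $\hat H$ have worst-case bias at most $e^{-AR}$ and worst-case r.m.s.\ error $\sigma<\infty$. Let $f(n_1,n_2)$ be the conditional mean of $(1-q)\hat H$ given $n_1$ and $n_2$, which does not depend on $w$. For $p_1=n_1/N$ and $p_2=n_2/N$, the pair $(n_1,n_2)$ is the most likely of at most $(N+1)^2$ pairs. Thus
\begin{equation}
 |f|\leq B\equiv(q-1)(N+1)^2(\sigma+\ln M).
\end{equation}
Now let $w$ move along a great circle,
\begin{equation}
 w_{1,2}=\chi\cos\zeta\pm\frac{\sin\zeta}{\sqrt2},\quad
 w_3=\sqrt{1-2\chi^2}\cos\zeta .
\end{equation}
Then $Q(\zeta)=\E[f]$ is a trigonometric polynomial. For $\im\zeta=y$ we have $\sum_j|w_j|^2=\cosh2y\leq e^{2y^2}$, and the multinomial theorem gives $|Q|\leq Be^{2Ny^2}$. Shifting the path of integration to $y=-k/4N$, we obtain for its Fourier coefficients
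\begin{equation}
 |Q_k|\leq B\,e^{-k^2/8N}.
 \label{Qk}
\end{equation}

To choose the circle, define $\rho>0$ by
\begin{equation}
 \rho^2(2\sin\beta)^{1/q}=(1-2\rho^2\cos2\beta)(M-2)^{1/q-1},
\end{equation}
and put $\sinh y_0=\sqrt2\rho\sin\beta$ and $\chi=\rho\cos\beta/\cosh y_0$. At $\zeta=iy_0$ we then have $w_{1,2}=\rho e^{\pm i\beta}$ and $w_3^2=1-2\rho^2\cos2\beta$. Since $\cos2q\beta=-\sin\beta$, it follows that
\begin{equation}
 S(iy_0)=0,\qquad 2Ny_0^2=(1+o(1))\,\kappa R .
 \label{y0}
\end{equation}
On the real axis $S(\zeta)$ is a positive trigonometric polynomial of degree $d\leq2q$. Hence it is a constant times $\prod_{j=1}^d|1-\xi_je^{i\zeta}|^2$ with $|\xi_j|<1$, and one of the $\xi_j$ equals $e^{-y_0}$. For $k\geq1$ the $k$-th Fourier coefficient of $\ln S$ is $-\sum_j\xi_j^k/k$. By Tur\'an's second main theorem \cite{montgomery}, for every integer $m\geq0$ there is a $k$ with $m<k\leq m+d$ and
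\begin{equation}
 \Big|\sum_j\xi_j^k\Big|\geq2\Big(\frac{d}{8e(m+d)}\Big)^d\max_j|\xi_j|^k .
\end{equation}
Take $0<A'<A$ and $m=\lceil A'R/y_0\rceil=O(N)$. The corresponding coefficient of $\ln S$ is at least $e^{-(A'+o(1))R}$ in modulus. The same holds for $Q_k$, because $|Q-\ln S|\leq(q-1)e^{-AR}$ on the real axis. Eqs.(\ref{Qk}) and (\ref{y0}) now give $\ln B\geq(A'^2/A_q-A'-o(1))R$. Letting $A'\to A$, we conclude for $A>A_q$ that
\begin{equation}
 \ln\sigma(A)\geq(A^2/A_q-A-o(1))\,R .
 \label{lower}
\end{equation}

This can be sharp only if no other complex zero is closer to the real weights, however many boxes take part in it. The statement we need is that, for finitely many complex $z_i$ and for $\lambda>0$,
\begin{equation}
 \sum_iz_i^q=-\lambda\;\;\Rightarrow\;\;
 D\equiv\sum_i(|z_i|-\re z_i)\geq\kappa\lambda^{1/q}.
 \label{geom}
\end{equation}
Equality holds for a conjugate pair with arguments $\pm2\beta$, as used above. A single box would give the constant $1-\cos(\pi/q)$, which is too large already for $q=3$.

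To prove Eq.(\ref{geom}) we take $\lambda=1$, $\nu=2q-1$, and $|\alpha|<\beta$. On $0<\varphi\leq\pi/2$, the function $-\cos(2q\varphi-\nu\alpha)/\sin^{2q}\varphi$ has derivative $2q\cos[\nu(\varphi-\alpha)]/\sin^{2q+1}\varphi$. It tends to $-\infty$ at $0$ and is at most 1 at $\pi/2$. At its critical points, of which the first is $\beta+\alpha$, its modulus is $\sin^{-\nu}\varphi$. Writing $z=|z|e^{2i\varphi}$, we get for $\im z\geq0$
\begin{equation}
 -\re(e^{-i\nu\alpha}z^q)\leq\frac{(|z|-\re z)^q}{2^q\sin^\nu(\beta+\alpha)} .
\end{equation}
For $\im z<0$ the same holds with $\beta-\alpha$ on the right. Let the two half planes contribute $xD/2$ and $(2-x)D/2$ to $D$. After a complex conjugation, if necessary, we have $1\leq x\leq2$. Summing over $i$ gives
\begin{equation}
 2\cos\nu\alpha\leq\Big(\frac D\kappa\Big)^qF_\alpha(x),\quad
 F_\alpha(x)=\frac{x^q}{u_+^\nu}+\frac{(2-x)^q}{u_-^\nu},
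\end{equation}
with $u_\pm=\cos\alpha\pm\cot\beta\sin\alpha$. It remains to find, for each $x$, an $\alpha\in[0,\beta/2]$ with
\begin{equation}
 F_\alpha(x)\leq2\cos\nu\alpha .
 \label{need}
\end{equation}

Put $v=\sin^2\alpha$. For $q=2$ we take $x(\alpha)=2u_+^3/(u_+^3+u_-^3)$. Then $F_\alpha=2/[(1+8v)\cos\alpha]$, and Eq.(\ref{need}) becomes $3v-36v^2+32v^3\geq0$. This is true because $v\leq\sin^2(\pi/12)<1/12$. For $q\geq3$ we take $x(\alpha)=2u_+^2/(u_+^2+u_-^2)$, which gives $F_\alpha=2\cos\alpha\,[1+(\cot^2\beta-1)v]^{-q}$. From $\cot^2\beta\geq\beta^{-2}-2/3$ and $\nu\geq5$ we have $2q(\cot^2\beta-1)\geq6(4/\pi^2-1/15)\nu^2>2\nu^2$. Since $\nu\alpha\leq\pi/4$,
\begin{equation}
 [1+(\cot^2\beta-1)v]^{2q}\geq1+2\sin^2\nu\alpha\geq\frac1{\cos^2\nu\alpha},
\end{equation}
and Eq.(\ref{need}) holds again. By continuity we have covered $1\leq x\leq x(\beta/2)$ in both cases. For larger $x$ we keep $\alpha=\beta/2$, and by convexity need to check only $x=2$. As $\beta\leq\pi/6$, we have $u_+=2\cos\alpha-1/(2\cos\alpha)\geq\sqrt2$. Hence $F_\alpha(2)\leq\sqrt2=2\cos\nu\alpha$, and Eq.(\ref{geom}) is proven.

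We next construct estimators which match Eq.(\ref{lower}). The difficulty is that $M$ can be much larger than $R$, so that we cannot afford to lose a constant factor per box. We shall use Fourier analysis for a bounded number of heavy boxes, and the polynomials $h_n$ for all others. Inclusion and exclusion will take care of the fact that we do not know which boxes are heavy.

Fix $0<\kappa'<\kappa$ and $\Lambda\geq1$, and put
\begin{equation}
 L=\max\{0,\;A^2/4\kappa'-A\}.
\end{equation}
For the moment the $n_i$ are independent Poisson variables with means $z_i=Np_i$, and we assume $r\leq\Lambda R$. Both assumptions will be removed afterwards. We write $X\simeq Y$ if $|X-Y|\leq N^{O(1)}e^{-AR}$. Constants implied by $O(\cdot)$ may now depend on all fixed parameters, but not on $N$, $M$, or the weights. Such relations may thus be added $N^{O(1)}$ times.

We choose four constants, in the following order. First we take $0<\epsilon<e^{-2}$ so small that
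\begin{equation}
 \kappa'<[\kappa-2(2e\epsilon)^{1/q}](1-\epsilon)^{1/q}.
 \label{eps}
\end{equation}
Next we put $b=2A/\epsilon^2$ and $s_1=bR^{1-q}$. By Eq.(\ref{F2}) there is then an $\eta>0$ such that
\begin{equation}
 |\ln h_n(s)+s(n)_q|\leq\epsilon|s|(n)_q
 \label{small}
\end{equation}
for $n\leq\eta R$ and $|s|\leq s_1/\epsilon$. Finally we take $0<\theta<1$ with $\theta^\eta e^{1+b}\leq e^{-2b}$. A box is called light if $z_i\leq\theta R$, and heavy otherwise. There are at most $k=\lfloor(\Lambda/\theta)^q\rfloor$ heavy boxes. For a light box, Eq.(\ref{h}) gives
\begin{equation}
 \E[h_n(-s_1)1_{n>\eta R}]\leq\theta^{\eta R}e^{z/\theta+s_1(z/\theta)^q}\leq e^{-2bR}.
 \label{tail}
\end{equation}

For a set $U$ of boxes let ${\cal E}_U$ be the event that $n_i\leq\eta R$ for all $i\notin U$. Put $x_U=\sum_{i\in U}z_i^q$, $C_U=\sum_{i\notin U}(n_i)_q$, and $m_U(s)=\prod_{i\notin U}h_{n_i}(s)$. Define
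\begin{equation}
 \begin{split}
 \Phi_U(x)&=\int_0^{s_1}\frac{ds}{s}[1-e^{-sx}m_U(s)]-\ln s_1-\gamma,\\
 t(U)&=\E[\Phi_U(x_U)1_{{\cal E}_U}].
 \end{split}
\end{equation}
If $U$ contains all boxes, then $t(U)\simeq\ln r^q$ by Eq.(\ref{log}). On ${\cal E}_U$ we have $C_U\leq N^{O(1)}$ and $e^{-2sC_U}\leq m_U(s)\leq1$, and thus $|\Phi_U(x_U)|\leq N^{O(1)}$.

Now let $j\notin U$ be light, and $U'=U\cup\{j\}$. Averaging $\Phi_U(x_U)$ over $n_j$ gives exactly $\Phi_{U'}(x_{U'})$, so that
\begin{equation}
 t(U')-t(U)=\E[\Phi_U(x_U)1_{{\cal E}_{U'}}1_{n_j>\eta R}].
\end{equation}
For $0\leq s\leq s_1$ we have $|1-h_n(s)|\leq(s/s_1)h_n(-s_1)$, and $h_n(-s_1)\geq1$. Hence $|\Phi_U(x_U)|\leq N^{O(1)}h_{n_j}(-s_1)$ on ${\cal E}_{U'}$, and $t(U')\simeq t(U)$ by Eq.(\ref{tail}). If $V$ is the set of heavy boxes, it follows that $t(U)\simeq t(U\cap V)$ and $t(V)\simeq\ln r^q$. Therefore
\begin{equation}
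 \sum_{|W|\leq k}\;\sum_{U\subset W}(-1)^{|W\setminus U|}\,t(U)\simeq\ln r^q .
 \label{incl}
\end{equation}
Indeed, after replacing $t(U)$ by $t(U\cap V)$ the inner sum vanishes unless $W\subset V$, and the remaining terms add up to $t(V)$ by M\"obius inversion. The set $V$ does not appear in Eq.(\ref{incl}). It is thus enough to estimate $t(U)$ for each given $U$ with $|U|\leq k$.

In doing so we may replace ${\cal E}_U$ by the smaller event ${\cal G}_U$ on which also $C_U\geq(1-\epsilon)R^q$. To see this, consider the light boxes outside $U$. Their means add up to at least $N-2k\Lambda R$, so their $q$-th powers add up to at least $(1-o(1))R^q$. The product of $h_{n_i}(s_1)1_{n_i\leq\eta R}$ over these boxes is nonnegative. By Eqs.(\ref{h}) and (\ref{tail}) its mean is at most $e^{-(1-o(1))bR}(1+e^{-bR})^M$. On ${\cal E}_U\setminus{\cal G}_U$ it is at least $e^{-(1-\epsilon^2)bR}$, by Eq.(\ref{small}). Hence this event has probability at most $e^{-(2A-o(1))R}$.

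Let us fix the counts outside $U$ so that ${\cal G}_U$ holds, and expand $m_U(s)e^{sC_U}=\sum_jc_js^j$, where $c_0=1$. This function is bounded by $e^{\epsilon C_U|s|}$ for $|s|\leq s_1/\epsilon$. Put $J=\lfloor s_1C_U\rfloor$. Cauchy's estimate with radius $j/\epsilon C_U$ gives
\begin{equation}
 |c_j|\leq(e\epsilon C_U)^j/j!\qquad(1\leq j\leq J).
 \label{cj}
\end{equation}
With radius $s_1/\epsilon$ it shows that the terms $j>J$ add up to at most $2(s/s_1)e^{-s_1C_U}$ for $0\leq s\leq s_1$. We drop them from $\Phi_U$, use Eq.(\ref{log}) for $j=0$, and extend the other integrals to infinity. Since $e\epsilon<1/2$, the total error is at most $2e^{-s_1C_U}+E_1(s_1C_U/2)$. Thus, for all $x\geq0$,
\begin{equation}
 \Phi_U(x)\simeq\Psi(x)\equiv\ln(x+C_U)-\sum_{j=1}^J\frac{(j-1)!\,c_j}{(x+C_U)^j}.
\end{equation}

Here Eq.(\ref{geom}) enters. For $i\in U$ write $z_i=w_i^2$ with complex $w_i$, so that $D=2|\im w|^2$ in the Euclidean norm. Consider the tube $|\im w|\leq y_1\equiv\sqrt{\kappa'R/2}$, and put $X=C_U+\sum_iz_i^q$. By Eqs.(\ref{geom}) and (\ref{eps}), $X$ avoids the half line $(-\infty,0]$. Moreover $|X|\geq2e\epsilon C_U$. For if we add one variable with $z^q=-X$, then Eq.(\ref{geom}) gives $\kappa C_U^{1/q}\leq\kappa'R+2|X|^{1/q}$, and Eq.(\ref{eps}) applies. Therefore
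\begin{equation}
 \Omega(w)=\Psi\Big(\sum_iw_i^{2q}\Big)\exp\Big(-\sum_iw_i^2/N\Big)
\end{equation}
is analytic on the tube, and $|\Psi|\leq|\ln X|+1$ there by Eq.(\ref{cj}). The integral of $|\Omega|$ over $\re w$ is at most $N^{O(1)}$, since the dimension is at most $k$. Shifting the contour, we see that the Fourier transform of $\Omega$ at frequency $\tau$ is bounded by $N^{O(1)}e^{-y_1|\tau|}$.

We now cut off the high frequencies, as is done for Gaussian observations in \cite{zhou}. Let $\Omega_0$ be the part of $\Omega$ with $|\tau|\leq AR/y_1$. Then $\Omega_0\simeq\Omega$ for real $w$. For complex $w$ we use $|\tau|\,|\im w|\leq D+|\tau|^2/8$, and note that $|\tau|^2/8-y_1|\tau|\leq LR$ for all frequencies kept. This gives
\begin{equation}
 |\Omega_0(w)|\leq N^{O(1)}e^{LR+D}.
\end{equation}
Being even in each $w_i$, $\Omega_0$ is an entire function of the $z_i$. We define real numbers $f_U(n)$, with $n=(n_i)_{i\in U}$, by
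\begin{equation}
 e^{(1+1/N)\sum_iz_i}\,\Omega_0=\sum_nf_U(n)\prod_{i\in U}\frac{z_i^{n_i}}{n_i!}.
\end{equation}
(For empty $U$ we take $f_U=\Psi(0)$.) The mean of $f_U$ over the counts in $U$ is $e^{\sum_iz_i/N}\Omega_0\simeq\Psi(x_U)$, and so $\E[f_U1_{{\cal G}_U}]\simeq t(U)$. Cauchy's estimate with radii $n_i/(1+1/N)$ gives
\begin{equation}
 |f_U(n)|\leq N^{O(1)}e^{LR}\prod_{i\in U}e^{n_i/N}\sqrt{n_i+1}.
 \label{fU}
\end{equation}
We replace $t(U)$ by $f_U1_{{\cal G}_U}$ in Eq.(\ref{incl}) and subtract $q\ln N$. The result is an estimator $T$ with $\E[T]\simeq\ln S$.

Each of our two temporary assumptions is removed at the cost of $\delta N$ additional points, with $\delta>0$ arbitrarily small (we omit the rounding of sample sizes). Given $(1+\delta)N$ points, we draw a Poisson number with mean $N$ and apply $T$ to that many of them. If there are not enough, we return 0. The probability of this is exponentially small in $N\gg R$. By Eq.(\ref{fU}) and the Schwarz inequality we still have $\E[T]\simeq\ln S$, and now $|T|\leq N^{O(1)}e^{LR}$.

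For large $r$ we can use $T_g=(1-q)\hat H_g$ instead. By Eq.(\ref{first}) there is a constant $\Lambda_0$ such that $\E[T_g]\simeq\ln S$ whenever $r\geq\Lambda_0R$. To decide between the two, we split $\delta N$ fresh points into $\ell R$ equal batches, with a constant $\ell\geq\max\{8(A+L),3\delta\Lambda_0\}$. We use $T_g$ if most batches contain a $q$-fold coincidence, and $T$ otherwise. For one batch the role of $r$ is played by $r'=\delta r/\ell R$. If $r\leq\Lambda_0R$, a coincidence has probability at most $r'^q<1/4$. If $r\geq\Lambda R$, it has probability at least $3/4$ by Eq.(\ref{F3}), provided we choose $\Lambda>\Lambda_0$ large enough. In both cases Hoeffding's inequality bounds the probability of a wrong decision by $e^{-\ell R/8}\leq e^{-(A+L)R}$. In between, both choices are good. Averaging over the auxiliary randomness and the order of the points, we obtain a symmetric function $T_1$ of $N_1=(1+2\delta)N$ points with
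\begin{equation}
 \E[T_1]\simeq\ln S,\qquad |T_1|\leq N^{O(1)}e^{LR}
 \label{T1}
\end{equation}
for all distributions on $M$ boxes.

If $L=0$, a last averaging removes the factor $N^{O(1)}$ from the r.m.s.\ error. Let $Y=T_1-T_g$, with both terms computed from the same $N_1$ points. Then $|Y|\leq N^{O(1)}$, and $|\E[Y]|\leq e^{-c'R}$ for all distributions, with some fixed $c'>0$. Let a bar denote the average over all subsets of $N_1$ out of $N_2=(1+3\delta)N$ points. Hoeffding's decomposition \cite{hoeffding} gives
\begin{equation}
 {\rm Var}\,Y=\sum_{j\geq1}v_j,\qquad
 {\rm Var}\,\bar Y=\sum_{j\geq1}\frac{(N_1)_j}{(N_2)_j}\,v_j ,
\end{equation}
where $0\leq v_j\leq N_1^j\max Y_j^2$ and $Y_j$ is the conditional mean of $Y$ given the first $j$ points. The weights are at most $(N_1/N_2)^j$. Hence the terms with $j$ beyond a suitable multiple of $\ln N$ contribute at most $1/N$.

For the other terms we regard $\E[Y]$ as a homogeneous polynomial of degree $N_1$ in the $p_i$. The values of $(N_1)_jY_j$ are its partial derivatives of order $j$. A homogeneous polynomial of degree at most $N_1$ which is bounded by 1 on the simplex stays bounded by $e$ when one $p_i$ is increased by up to $1/N_1$. By Markov's inequality for polynomials \cite{devore}, its first derivatives are then bounded by $2eN_1^3$ on the simplex. Iterating, we get $v_j\leq N^{O(j)}e^{-2c'R}$. These terms thus contribute at most $\exp[O(\ln^2N)-2c'R]$, and altogether $\E[\bar Y^2]=o(1/R)$. The estimator $\bar T_1=\bar T_g+\bar Y$ has the same mean as $T_1$. By Eq.(\ref{first}) and Jensen's inequality, its mean square error is $O(1/R)$.

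To use only $N$ points in all, we carry out the construction with $N/(1+3\delta)$ in place of $N$ and $(1+4\delta)A$ in place of $A$, and divide the outcome by $1-q$. The bias is then eventually below $e^{-AR}$. If $A<A_q$, we have $L=0$ for $\delta$ small and $\kappa'$ close to $\kappa$. If $A>A_q$, then Eq.(\ref{T1}) with $\delta\to0$ and $\kappa'\to\kappa$ gives the converse of Eq.(\ref{lower}).

We have thus reached our main result. {\it For fixed integer $q\geq2$ and fixed $A>0$, in the limit $M\to\infty$ and $R/\ln^2M\to\infty$,}
\begin{equation}
 \sigma(A)=\begin{cases}
 O(R^{-1/2}), & A<A_q,\\[2pt]
 e^{(A^2/A_q-A+o(1))R}, & A>A_q,
 \end{cases}
 \label{main}
\end{equation}
{\it where}
\begin{equation}
 A_q=4\Big[2\sin\frac{\pi}{4q-2}\Big]^{2-1/q}.
\end{equation}
The first values are $A_2=4$, $A_3\approx1.794$, and $A_4\approx0.970$. The order $R^{-1/2}$ cannot be improved even without any condition on the bias \cite{acharya}. Below $A_q$, therefore, the small bias costs at most a constant factor in accuracy.

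These results have several limitations:

\begin{itemize}
\item The estimators which attain Eq.(\ref{main}) use $M$, and they are not meant for computation. The simple estimator $\hat H_g$ has the right dependence on $N$ and $M$ in the exponent, but we do not claim that its constant $c$ is optimal.
\item Eq.(\ref{first}) holds for all $R\geq1$, but Eq.(\ref{main}) is proven only in the limit (\ref{limit}). This limit covers fixed $N/M$, and every $N=M^a$ with $a>1-1/q$. At $A=A_q$ itself we obtain only $\sigma(A_q)\leq e^{o(R)}$, by monotonicity.
\item The order must be an integer $\geq2$. For $q=1$ and for non-integer $q>0$, the entropy of the weights $(x,1-x)$ is not analytic at $x=0$. The mean of an estimator is a polynomial of degree at most $N$ in $x$. By Bernstein's theorem \cite{devore}, its worst-case bias then cannot decay exponentially in $N$, even for two boxes.
\end{itemize}

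To sum up, the integral behind the estimator of \cite{grass03} has a counterpart for every integer $q\geq2$. It removes the bias of the logarithm up to exponentially small terms, and unlike in the Shannon case it does so even when most boxes are empty. The conflict between systematic and statistical errors noticed in \cite{grass03} becomes, in the limit (\ref{limit}), a sharp transition. Its location is set by a complex zero of $\sum_ip_i^q$ at which two boxes cancel all the others.

\end{document}
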